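# RATES OF MINIMIZATION OF ERROR FUNCTIONALS DEFINED BY INTERPOLATION AND SMOOTHNESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization, over networks with $n$ Heaviside perceptrons, of the $L_p([0,1]^d)$-distance from a nonempty target set defined by $k$ interpolation conditions on points or boxes and by the bound 1 on all first order partial derivatives. Kainen, Kůrková, and Sanguineti proved that this problem is well-posed in the generalized sense. We show that for $1\le p\le2$ its worst-case complexity is superpolynomial, but at most quasi-polynomial. For large $d$ and $e^{-\sqrt d}\le\varepsilon\le d^{-3}$, at most $d$ point conditions can force $(1/\varepsilon)^{c\ln d}$ perceptrons for accuracy $\varepsilon$, with no restriction on the weights. For every target set, $O(d/\varepsilon)+\exp(O(\ln^3(k/\varepsilon)))$ perceptrons suffice. For at most $d$ suitably separated boxes, the exponent $\ln d$ has the exact order in the same range of $\varepsilon$. For $k=d$ and fixed $\alpha\in(0,1/2)$, the best constant in a rate $n^{-\alpha}$ lies between $e^{\Omega(d)}$ and $e^{O(d\ln d)}$.

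**Key words.** error functionals, Lipschitz interpolation, perceptron networks, lower bounds, approximate rank, curse of dimensionality

**AMS subject classifications.** 41A25, 41A46, 41A63, 49K40

## 1. Introduction

In learning from data, the desired function is usually known only through some of its values and a bound on how fast it varies. The functions consistent with this information form a target set $C$, and one seeks a small network close to any one of them.

Kainen, Kůrková, and Sanguineti [8] proved two kinds of results on this problem. When $C$ is defined by finitely many interpolation conditions and a bound on the partial derivatives, minimization of the distance from $C$ over networks with $n$ Heaviside perceptrons is Tychonov well-posed in the generalized sense [8, Proposition 4.2]. When $C$ contains a function of variation $r$ with respect to half-spaces, the infimum in $L_2$ is at most $r/\sqrt n$ [8, Corollary 5.2]. They did not estimate rates for the target sets of the first result. Such a set has a short description, and the network may choose the easiest of its elements. One might therefore hope for a rate $n^{-\alpha}$ with a constant polynomial in the number $d$ of variables and the number $k$ of conditions.

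The closest lower bounds concern a single prescribed function. Eldan and Shamir [6] and Venturi et al. [17] obtained exponential bounds with unrestricted weights, for oscillating functions and heavy-tailed measures on $\mathbb R^d$. On bounded domains, Daniely [5] and Safran, Reichman, and Valiant [15] obtained exponential bounds for measures other than Lebesgue measure on the cube, assuming at most exponential weights. For Lebesgue measure and such weights, it is shown in [14] that the maximum function needs $d^{\ell}$ units for accuracy $d^{-\Theta(\ell)}$, a number polynomial in the inverse accuracy. In the other direction, the general estimates for Lipschitz functions in [7] are exponential in $d$ in our setting, where the Euclidean Lipschitz constant may be $\sqrt d$. Work on robust interpolation [4] asks a different question, since there the network itself must be a Lipschitz interpolant.

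In this paper, we show that the hope above fails, but only by a quasi-polynomial amount. For large $d$ and $e^{-\sqrt d}\le\varepsilon\le d^{-3}$, we give at most $d$ point conditions such that *every* element of the target set needs $(1/\varepsilon)^{c\ln d}$ Heaviside perceptrons for $L_1$-accuracy $\varepsilon$. The weights are unrestricted. The same construction shows that for $k=d$ any rate $n^{-\alpha}$ needs a constant exponential in $d$. Conversely, we prove that *every* nonempty target set is within $L_2$-distance $\varepsilon$ of a network with $O(d/\varepsilon)+\exp(O(\ln^3(k/\varepsilon)))$ perceptrons.

For $k=d$ and $\varepsilon=d^{-3}$, the logarithm of the worst-case complexity thus lies between the orders $\ln^2d$ and $\ln^3d$. We close this gap for data on separated boxes, but not in general.

Section 2 fixes notation and describes closures of target sets. Section 3 associates low-rank matrices with networks. Section 4 uses them to prove the lower bounds, and Section 5 gives the upper bounds.

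## 2. Preliminaries

Let $I=[0,1]^d$. Unless another distribution is specified, $\mathbb E$ and $\mathbb P$ refer to the uniform one. The constants $c_1,c_2,\dots$ and those in $O(\cdot)$ are positive and absolute. The symbol $\operatorname{dist}$ denotes $l_1$-distance, and we call $f$ *Lipschitz* if $|f(x)-f(x')|\le\|x-x'\|_{l_1}$. A *box* is a product of $d$ nonempty closed subintervals of $[0,1]$, called its *sides*. Points are boxes.

Let $X_1,\dots,X_k$ be boxes and $Y_1,\dots,Y_k$ closed intervals, at least one of them bounded. The *target set* $C$ consists of all continuous $f:I\to\mathbb R$ such that

1. on $(0,1)^d$, the first order partial derivatives of $f$ are continuous and at most 1 in absolute value;
2. $f(X_j)\subseteq Y_j$ for all $j$.

We always assume that $C$ is nonempty. Other bounds on the derivatives reduce to this one by scaling. We call $C$ *separated* if there are $\delta>0$ and $y_j\in Y_j$ such that, for all $j\ne l$, the $l_\infty$-distance between $X_j$ and $X_l$ is at least $2\delta$ and $|y_j-y_l|\le\delta$.

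As in [8], $H_d$ is the set of characteristic functions of closed half-spaces restricted to $I$, and $span_nH_d$ is the set of linear combinations of $n$ of them. In $L_p(I)$, put
$$e_C(g)=\inf_{f\in C}\|f-g\|_p,\qquad E_n(C)=\inf_{g\in span_nH_d}e_C(g).$$
Let $N(d,k,\varepsilon)$ be the least $n$ such that $E_n(C)\le\varepsilon$ for all target sets with at most $k$ conditions. Define $N^{sep}(d,k,\varepsilon)$ likewise for separated target sets. Let $\rho_\alpha(d,k)$ be the supremum of $n^\alpha E_n(C)$ over all $n\ge1$ and all target sets with at most $k$ conditions. These quantities are nondecreasing in $p$. We prove lower bounds for $p=1$ and upper bounds for $p=2$.

Given $C$, fix $f^*\in C$, write $f^*(X_j)=[y_j^-,y_j^+]$, and form the envelopes of McShane [10]:
$$f_j^\pm(x)=y_j^\pm\pm\operatorname{dist}(x,X_j),\qquad f^-=\max_jf_j^-,\qquad f^+=\min_jf_j^+.$$
Then $f^-\le f^*\le f^+$.

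**Lemma 2.1.** *Every Lipschitz function $f$ with $f^-\le f\le f^+$ is a uniform limit of elements of $C$.*

*Proof.* Clearly $f(X_j)\subseteq Y_j$. Let $\eta>0$. Extending $f$ to $\mathbb R^d$ and mollifying, we get a smooth Lipschitz $\tilde f$ with $|\tilde f-f|\le\eta$. Take a $C^1$ function $\chi$ that vanishes on $[-\eta,\eta]$ and satisfies $0\le\chi'\le1$ and $|\chi(s)-s|\le2\eta$. Put $h=f^*+\chi(\tilde f-f^*)$.

The gradient of $h$ is a convex combination of those of $f^*$ and $\tilde f$. As $|\chi(s)|\le(|s|-\eta)_+$, the value $h(x)$ lies between $f^*(x)$ and $f(x)$. So $h\in C$ and $|h-f|\le3\eta$. □

Let $X_{l,i}$ be the $i$th side of $X_l$. For $\sigma\in\{-1,0,1\}^d$, define an affine function with gradient $\sigma$ by
$$A_l^\sigma(x)=y_l^-+\sum_{i=1}^d\max_{u\in X_{l,i}}\sigma_i(x_i-u).$$
Let $\sigma^{lj}_i$ be $-1$, $0$, or $1$ according as $X_{l,i}$ lies strictly to the left of $X_{j,i}$, meets it, or lies strictly to its right. Put $A_{lj}=A_l^{\sigma^{lj}}$.

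**Lemma 2.2.** *For all $l$ and $j$, $f_l^-\le A_{lj}\le f_j^+$.*

*Proof.* The $i$th summand of $A_l^\sigma$ is at least $-\operatorname{dist}(x_i,X_{l,i})$. For $\sigma=\sigma^{lj}$, it is at most $\operatorname{dist}(x_i,X_{j,i})-\operatorname{dist}(X_{l,i},X_{j,i})$. Finally, $y_l^--y_j^+\le\operatorname{dist}(X_l,X_j)$ because $f^*$ is Lipschitz. □

Recall that the *variation* $\|\cdot\|_{H_d}$ is the Minkowski functional of the closed convex hull of $H_d\cup-H_d$ in $L_2(I)$. The Maurey–Jones–Barron theorem [2], [8, Theorem 5.1] states that
$$\|f-span_nH_d\|_2\le\|f\|_{H_d}/\sqrt n.\tag{2.1}$$

If $\varphi:\mathbb R\to\mathbb R$ is smooth and $|\varphi'|\le1$, then $h(x)=\varphi(\xi\cdot x)$ satisfies
$$\|h-span_nH_d\|_\infty\le\|\xi\|_{l_1}/n,\qquad\|h-h(0)\|_{H_d}\le\|\xi\|_{l_1}.\tag{2.2}$$
Indeed, $\xi\cdot x$ ranges over an interval of length $\|\xi\|_{l_1}$. On it, one approximates $\varphi$ by a step function, or writes $\varphi-\varphi(0)$ as an integral of steps. We call $\cos(\xi\cdot x+\beta)$ a *wave* of frequency $\xi$.

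## 3. Low-rank matrices associated with networks

In this section and the next, $B\ge64$ and $t\ge1$ are integers, and
$$m=tB^2,\qquad q=B^{-2},\qquad\delta=q^2/4,\qquad G=\{0,\dots,B-1\}^m.$$
Note that $(1-q)^m\ge4^{-t}$. For $u,v\in G$, let $s(u,v)$ be the number of $i$ with $u_i=v_i=0$. Let $M(u,v)$ be 1 if $s(u,v)=0$, and 0 otherwise.

This is the set disjointness matrix under a product distribution, as in [1]. We first show that it is far *in the mean* from every matrix of low rank. Testing against a matrix of small operator norm is the method used for entrywise approximation by Razborov [13] and Sherstov [16]. Here the test matrix must also be bounded, and large entries of the approximant must be removed.

**Proposition 3.1.** *If $K:G\times G\to\mathbb R$ satisfies $\mathbb E|M-K|\le8^{-t}/6$, then*
$$\operatorname{rank}K\ge\tfrac19(B/4096)^{t/3}.$$

*Proof.* Let $\pi_j=\binom mjq^j(1-q)^{m-j}=\mathbb P(s=j)$ and define
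$$\psi(u,v)=(-1)^s\binom ts\Big/\pi_s,\qquad s=s(u,v).$$
Then $\mathbb E(\psi M)=1$. For $j\le t$ we have $\binom mjq^j\ge1$, so $\pi_j\ge4^{-t}$. As $\psi=0$ for $s>t$, it follows that $|\psi|\le8^t$.

Regard matrices as integral operators with respect to uniform probability measures. We claim that
$$\|\psi\|_{op}\le(8/\sqrt B)^t.\tag{3.1}$$
On $\{0,\dots,B-1\}^2$, let $\Phi$ equal 1 at $(0,0)$ and $-q/(1-q)$ elsewhere. This symmetric kernel has mean zero, and
$$\|\Phi\mathbf 1\|_2\le\frac{B^{-3/2}}{1-q},\qquad\|\Phi\|_{op}\le(\mathbb E\Phi^2)^{1/2}\le\frac{B^{-1}}{1-q}.$$
For complex $\zeta$, the kernel $W_\zeta=1-(1+\zeta/q)\Phi$ equals $-\zeta/q$ at $(0,0)$ and $(1+\zeta)/(1-q)$ elsewhere. Hence
$$W_\zeta^{\otimes m}(u,v)=\frac{(-\zeta)^s(1+\zeta)^{m-s}}{q^s(1-q)^{m-s}},$$
and the coefficient of $\zeta^t$ in this polynomial is $\binom mt\psi(u,v)$.

Let $|\zeta|=q\sqrt B/4$, so that $|1+\zeta/q|/(1-q)\le\sqrt B/2$. Decompose the space into the constants and their orthogonal complement. The diagonal blocks of $W_\zeta$ have norms 1 and at most $1/2$. The other two blocks have norms at most $1/(2B)$. The largest eigenvalue of the $2\times2$ matrix of these bounds is at most $1+q/2$, so $\|W_\zeta^{\otimes m}\|_{op}\le e^{t/2}$. Cauchy's estimate and $\binom mt\ge q^{-t}$ give $\|\psi\|_{op}\le(4\sqrt e/\sqrt B)^t$, proving (3.1).

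Now put $\eta=8^{-t}/6$ and $R=\operatorname{rank}K$. By Auerbach's lemma, the column space of $K$, with the norm of $L_1(G)$, has a basis $a_1,\dots,a_R$ of unit vectors whose coordinate functionals have norm 1. Thus
$$K(u,v)=\sum_{i=1}^Ra_i(u)b_i(v),\qquad|b_i(v)|\le b(v):=\mathbb E_u|K(u,v)|,\qquad\mathbb Eb\le2.$$
Let $G_1=\{u:\max_i|a_i(u)|\le R/\eta\}$ and $G_2=\{v:b(v)\le2/\eta\}$. Each has probability at least $1-\eta$. So $K'=K\mathbf 1_{G_1\times G_2}$ satisfies $\mathbb E|M-K'|\le3\eta$. Moreover, $\|a_i\mathbf 1_{G_1}\|_2^2\le R/\eta$ and $\|b_i\mathbf 1_{G_2}\|_2^2\le4/\eta$. Therefore
$$1=\mathbb E(\psi M)\le3\eta\,8^t+\frac{2R^{3/2}}\eta\|\psi\|_{op}\le\frac12+12R^{3/2}\Big(\frac{64}{\sqrt B}\Big)^t,$$
which gives the statement. □

To pass from functions to matrices, let $r$ be a positive integer. Let $z\in\mathbb R^m$ have independent coordinates, each the sum of $2\delta$, one variable uniform on $[0,q-4\delta]$, and $r$ variables uniform on $[0,2\delta/r]$, all independent. For $u,v\in G$, put
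$$x=q(u+Bv)+z\in[0,1]^m.\tag{3.2}$$
Since $2\delta\le z_i\le q$,
$$x_i\le q\ \text{ if }u_i=v_i=0,\qquad x_i\ge q+2\delta\ \text{ otherwise}.\tag{3.3}$$
For uniform independent $u$ and $v$, the integer $u_i+Bv_i$ is uniform on $\{0,\dots,B^2-1\}$. So the density of $x$ is at most $(1-q)^{-m}\le4^t$.

**Lemma 3.2.** *Let $w\in\mathbb R^m$ and let $\varphi:\mathbb R\to[-1,1]$ be a Borel function. With $x$ as in (3.2), the matrix $(u,v)\mapsto\mathbb E_z\varphi(w\cdot x)$ is entrywise within $2^{-r}$ of a matrix of rank at most $13tB^5r$.*

*Proof.* The case $w=0$ is trivial, so by rescaling assume $\max_i|w_i|=1$. The entries are $F(qw\cdot u+qBw\cdot v)$, where $F(y)=\mathbb E_z\varphi(y+w\cdot z)$. The law of $w\cdot z$ has $r+1$ uniform convolution factors, $r$ of them on intervals of length $2\delta/r$. Hence $F\in C^r$ and $|F^{(r)}|\le(r/\delta)^r$.

The numbers $qw\cdot u$ lie in an interval of length $tB$. Divide it into at most $13tB^5$ intervals of length at most $\delta/3$. On each of them, take the Taylor polynomial of degree $r-1$ in the variable $qw\cdot u$ about the midpoint. This gives rank at most $r$ per interval, and the remainder is at most $(r/6)^r/r!\le2^{-r}$. □

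The rank is only logarithmic in the inverse precision. For this reason, the following crude estimate suffices to handle arbitrary output weights. The use of Cramer's rule for such estimates is classical in threshold logic [11].

**Lemma 3.3.** *Let $f$ be measurable with $|f|\le\Lambda$, and let $h_1,\dots,h_n\in H_m$. Then $f$ has a best $L_1$-approximation $\sum a_ih_i$ from their span with $\sum|a_i|\le n\,n!\,\Lambda$.*

*Proof.* We may assume that the $h_i$ are linearly independent in $L_1$. Then the set $V\subseteq\{0,1\}^n$ of values taken by $(h_1,\dots,h_n)$ on sets of positive measure spans $\mathbb R^n$. Choose an optimal $a$ for which $V_a=\{v\in V:|v\cdot a|\le\Lambda\}$ is as large as possible.

Suppose that $a'\ne0$ is orthogonal to $V_a$. Along the line $a+\tau a'$, the error is affine in $\tau$ until a new vector enters $V_{a+\tau a'}$. By optimality it is constant there. Since $V$ spans, a new vector does enter in one of the two directions, contradicting the choice of $a$. So $V_a$ contains a basis, and Cramer's rule gives $|a_i|\le n!\Lambda$. □

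## 4. Target sets with slowly decreasing infima

Let $d\ge m$ and define
$$X_0=\{x\in I:x_1,\dots,x_m\ge q+2\delta\},$$
$$X_i=\{x\in I:x_1,\dots,x_{i-1}\ge q+2\delta,\ x_i\le q\},\qquad1\le i\le m.$$
Let $C^{box}$ be the target set given by $f=\delta$ on $X_0$ and $f=0$ on $X_1,\dots,X_m$. It is separated. It contains $\phi^*(x)=\delta\prod_{i\le m}\chi(x_i)$, where $\chi$ is a $C^1$ function equal to 0 on $[0,q]$ and to 1 on $[q+2\delta,1]$, with $0\le\chi'\le1/\delta$.

Point conditions alone define a dense subset of $L_p$. Together with the bound on the derivatives, however, they can determine $f$ on all these boxes. Write
$$f(x)=x_1+\dots+x_d-2\phi(x).$$
Then $|\partial_if|\le1$ is equivalent to $0\le\partial_i\phi\le1$, so $\phi$ must be nondecreasing in each variable.

For $1\le i\le m$, let $a^i$ have $i$th coordinate $q$ and all other coordinates 1. Let $a^0$ have its first $m$ coordinates equal to $q+2\delta$ and the others 0. Define $C^{pt}$ by the $m+3$ point conditions on $f$ that correspond to
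$$\phi(0)=\phi(a^1)=\dots=\phi(a^m)=0,\qquad\phi(a^0)=\phi(1,\dots,1)=\delta.$$
The choice $\phi=\phi^*$ shows that $C^{pt}$ is nonempty. For every element of $C^{pt}$, monotonicity gives $\phi=\delta$ on $X_0$ and $\phi=0$ on $X_1,\dots,X_m$.

**Theorem 4.1.** *There is an absolute constant $\kappa$ such that, for all integers $B,t\ge\kappa$ and $d\ge tB^2$, the following hold in $L_1(I)$ for both $C=C^{pt}$ and $C=C^{box}$:*

*(i) if $g(x)=\sum_{i=1}^n\varphi_i(w_i\cdot x)$, where the $\varphi_i$ are Borel functions, $\sum_i\sup_{x\in I}|\varphi_i(w_i\cdot x)|\le W$, $W\ge2$, and $n\log_2W\le B^{t/5}$, then $e_C(g)\ge32^{-t}B^{-5}$;*

*(ii) if $n\le B^{t/12}$, then $E_n(C)\ge32^{-t}B^{-5}$.*

*Proof.* Suppose that $\|f-g\|_1\le32^{-t}B^{-5}$ for some $f\in C$. By Fubini's theorem, we can fix the last $d-m$ variables so that the same inequality holds on $[0,1]^m$. On the union of the boxes, we have
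$$f=\ell+h\mathbf 1_{X_0},\qquad\ell\text{ affine},\quad h\in\{\delta,-2\delta\}.\tag{4.1}$$

(i) Set each $\varphi_i$ equal to zero outside the range of its argument, and take $r=\lceil\log_2(8^tB^5W)\rceil$ in (3.2). By (3.3) and (4.1), $\mathbb E_zf(x)=\mathbb E_z\ell(x)+hM(u,v)$. The matrix $\mathbb E_z\ell(x)$ has rank at most 2. The bound on the density of $x$ gives
$$\mathbb E_{u,v}|\mathbb E_zf(x)-\mathbb E_zg(x)|\le8^{-t}B^{-5}.$$
By Lemma 3.2, $\mathbb E_zg(x)$ is entrywise within $W2^{-r}\le8^{-t}B^{-5}$ of a matrix $K_0$ of rank at most $13tB^5rn$. So $K=(K_0-\mathbb E_z\ell(x))/h$ satisfies
$$\mathbb E|M-K|\le2\cdot8^{-t}B^{-5}/\delta\le8^{-t}/6.$$

For $\kappa$ large, $r\le tB\log_2W$ and $(B/4096)^{1/3}\ge B^{1/4}$. Proposition 3.1 then gives
$$15t^2B^6\,n\log_2W\ge B^{t/4}/9.$$
For $\kappa$ large, this contradicts $n\log_2W\le B^{t/5}$.

(ii) Let $g\in span_nH_d$. After fixing the last variables, subtract the constant $f(0)$ from both functions. Then (4.1) persists, $|f|\le m$, and $g\in span_{n+1}H_m$. By Lemma 3.3, we may replace $g$, without increasing the error, by a network whose output weights have $l_1$-norm at most $W=(n+1)(n+1)!\,m$. For $n\le B^{t/12}$ and $\kappa$ large, $(n+1)\log_2W\le B^{t/5}$. The argument of (i) gives a contradiction. □

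Part (i) applies to sigmoidal and rectified linear units, even with $W$ doubly exponential in $t$. Both parts remain valid in the $L_p$-norms and the supremum norm, which dominate the $L_1$-norm.

**Corollary 4.2.** *Let $p\ge1$ and $D=\min\{d,k\}$.*

*(i) If $D$ is sufficiently large and $e^{-c_1D}\le\varepsilon\le D^{-3}$, then*
$$\ln N(d,k,\varepsilon)\ge\ln N^{sep}(d,k,\varepsilon)\ge c_2\ln(1/\varepsilon)\,\ln\frac D{\ln(1/\varepsilon)}.$$

*(ii) For every $\alpha>0$ there is $c(\alpha)>0$ such that $\rho_\alpha(d,k)\ge e^{c(\alpha)D}$ for all sufficiently large $D$.*

*The lower bounds on $N$ and $\rho_\alpha$ remain true if only point conditions are allowed.*

*Proof.* (i) Put $\lambda=\ln(1/\varepsilon)$, $t=\lfloor\lambda/21\rfloor$, and $B=\lfloor\sqrt{(D-3)/t}\rfloor$. Then $m+3\le D$ and $B\ge\sqrt{D/\lambda}$. Also $B,t\ge\kappa$ if $D$ is large and $c_1\le\kappa^{-2}$. We have $32^{-t}\ge\varepsilon^{1/6}$ and $B^{-5}>D^{-5/2}\ge\varepsilon^{5/6}$. By Theorem 4.1 (ii), both target sets need more than $B^{t/12}$ perceptrons.

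(ii) Fix $B\ge\kappa$ with $B^{\alpha/12}\ge64$. Take $t=\lfloor(D-3)/B^2\rfloor$ and $n=\lfloor B^{t/12}\rfloor$. Then $n^\alpha E_n(C)\ge2^{t-\alpha}B^{-5}$. □

In particular, the quantity $r=\inf_{f\in C}\|f\|_{H_d}$ in [8, Corollary 5.2] can be exponentially large for $d$ point conditions. Neither another method of proof nor a smaller exponent $\alpha$ can remove this growth.

## 5. Upper bounds on rates of decrease of infima

We first show that the exponent in Corollary 4.2 (i) has the right order for separated data when $\varepsilon\ge e^{-\sqrt k}$ and $d\ge k$.

**Theorem 5.1.** *Let $C$ be a separated target set with $k\ge2$ conditions. In $L_2(I)$, for all $d$ and $n$,*
$$E_n(C)\le2k\,n^{-1/(120\ln k)}.$$

*Proof.* Let $\delta$ and $y_j$ be as in the definition of separation. At the cost of one perceptron, assume $0\le y_j\le\delta\le1/2$. For each pair of boxes, choose a coordinate in which their sides are at least $2\delta$ apart. Let $S_j$ be the set of fewer than $k$ coordinates chosen for pairs involving $X_j$, and put
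$$\chi_j(x)=\prod_{i\in S_j}\big(1-\operatorname{dist}(x_i,X_{j,i})/\delta\big)_+.$$
The sets $\{\chi_j>0\}$ are disjoint. So $f=\sum_jy_j\chi_j=\max_jy_j\chi_j$ is Lipschitz and equals $y_j$ on $X_j$. The proof of Lemma 2.1 uses only the Lipschitz property and $f(X_j)\subseteq Y_j$, so $f$ is in the closure of $C$.

Let $\theta=1/(10\ln k)$, let $h$ be one of the univariate factors, and put $a=1-\int_0^1h$. The periodic extension of $h$ has total variation at most 2 per period. So its Fourier coefficients satisfy $|\hat h(\nu)|\le1/(\pi|\nu|)$ for $\nu\ne0$, and $\sum_{\nu\ne0}|\hat h(\nu)|^{3/2}<1$. Also $\sum_{\nu\ne0}|\hat h(\nu)|^2\le a(1-a)$. By Hölder's inequality,
$$\sum_\nu|\hat h(\nu)|^{2-\theta}\le(1-a)^{3/2}+\big(a(1-a)\big)^{1-2\theta}.$$
If $a\le k^{-2}$, this is at most $1+1/k$. Otherwise $a^{-2\theta}\le3/2$, and it is at most $(1-a)^{1/2}(1+a/2)\le1$. Multiplying over the factors, we get $\sum_\xi|\hat\chi_j(\xi)|^{2-\theta}\le e$.

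Let $0<\tau\le1$ and keep the coefficients of modulus at least $\tau$. There are at most $\tau^{-2}$ of them, and the squared error is at most $e\tau^\theta$. Each retained $\xi$ has $\prod_{\xi_i\ne0}\pi|\xi_i|\le1/\tau$, and hence $\|\xi\|_{l_1}\le1/\tau$. By (2.2), each corresponding wave is approximated within $\tau^3$ by at most $8\tau^{-4}$ perceptrons.

In total, at most $9k\tau^{-6}$ perceptrons approximate $f$ within $\frac32k\tau^{\theta/2}$. For $n\ge9k$, take $\tau=(9k/n)^{1/6}$ and use $(9k)^{\theta/12}\le4/3$. For $n<9k$, a constant gives the bound. □

For a general target set, the bound on the derivatives may be tight, as it is for $C^{pt}$, so local bumps cannot be used. Instead, we modify the envelope $f^-$ by keeping only a few of the largest summands in each distance, measured relative to a common affine function.

We use the following consequence of Håstad's switching lemma; see [9] and [12, Section 4.4]. Suppose that $h:\{-1,1\}^S\to\{0,1\}$ is a disjunction of any number of functions, each depending on at most $s$ variables. Then for $0<\eta\le1/2$, its Walsh coefficients satisfy
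$$\sum_{|T|\ge c_3s\ln(1/\eta)}\hat h(T)^2\le\eta.\tag{5.1}$$

**Theorem 5.2.** *In $L_2(I)$, for all $d\ge1$, $k\ge2$, and $0<\varepsilon\le1/2$,*
$$N(d,k,\varepsilon)\le\lceil4d/\varepsilon\rceil+\exp\big(c_4\ln^3(k/\varepsilon)\big).$$

*Proof.* Put $\lambda=\ln(k/\varepsilon)$ and $w=\lceil c_5\lambda\rceil$, with $c_5$ sufficiently large.

*Step 1: a common affine function.* Choose $l_0$ maximizing $\mathbb Ef_l^-$ and $j_0$ minimizing $\mathbb Ef_j^+$. Let $A$ be the affine function with gradient $\sigma=\sigma^{l_0j_0}$ and mean $\frac12\mathbb E(f_{l_0}^-+f_{j_0}^+)$. Put
$$\alpha_l=\mathbb E(A-f_l^-),\qquad\beta_j=\mathbb E(f_j^+-A).$$
The least of all these numbers is $\alpha_{l_0}=\beta_{j_0}\ge0$.

The difference of any two of the functions $f_l^-,f_j^+,A_{lj},A$ has the form $h=\text{const}+\sum_ih_i(x_i)$, where $\min h_i=0$ and $h_i\le2$. If $h\ge0$, the constant is nonnegative, and so $\operatorname{Var}h\le\sum_i\mathbb Eh_i^2\le2\mathbb Eh$.

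By Lemma 2.2, each of $f_j^+-f_l^-$, $f_j^+-A_{lj}$, and $A_{lj}-f_l^-$ therefore has variance at most $2(\alpha_l+\beta_j)$. The triangle inequality for standard deviations, through $f_{j_0}^+$ and $f_{l_0}^-$ respectively, gives
$$\operatorname{Var}(f_l^--A)\le16\alpha_l,\qquad\operatorname{Var}(f_j^+-A)\le16\beta_j.$$
By Bernstein's inequality, for $y>0$ with $y\ge\alpha_l/2$,
$$\mathbb P(f_l^--A>y-\alpha_l)\le\exp\Big(-\frac{y^2}{32\alpha_l+2y}\Big)\le e^{-y/66}.\tag{5.2}$$
The same holds for $A-f_j^+$, with $\beta_j$ in place of $\alpha_l$.

Call a lower index $l$ *active* if $\alpha_l\le w$, and an upper index $j$ *active* if $\beta_j\le w$. For active $l$ and $j$, we have $\operatorname{Var}(A_{lj}-A)\le36w$. This variance equals $\|\sigma^{lj}-\sigma\|_{l_2}^2/12$. Hence $T_{lj}=\{i:\sigma_i^{lj}\ne\sigma_i\}$ has at most $s=432w$ elements. Let $S$ be the union of these sets, so that $|S|\le k^2s$.

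*Step 2: choice of a target function.* For active $l$, write $A_l^\sigma-f_l^-=\sum_ig_{l,i}(x_i)$, where
$$g_{l,i}(x_i)=\max_{u\in X_{l,i}}\sigma_i(x_i-u)+\operatorname{dist}(x_i,X_{l,i})\ge0.$$
Define
$$K_l(x)=A_l^\sigma(x)-\max_{T\subseteq S,\ |T|\le s}\ \sum_{i\in T}g_{l,i}(x_i).\tag{5.3}$$
The function $A_l^\sigma-\sum_{i\in T}g_{l,i}$ has the summands of $f_l^-$ for $i\in T$ and those of $A_l^\sigma$ for $i\notin T$. So it is Lipschitz and at least $f_l^-$. For $T=T_{lj}$, it is at most $A_{lj}$. Thus $K_l$ is Lipschitz, and $f_l^-\le K_l\le f_j^+$ for every active $j$.

Let $f_0$ be the median of $A-w/2$, $\max_{l\text{ active}}K_l$, and $A+w/2$. If there is no active lower index, then there is no active upper index either, and we let $f_0=A$. Let $f$ be the median of $f^-$, $f_0$, and $f^+$. By Lemma 2.1, $f$ is in the closure of $C$.

For active $l$, we have $f_l^--f_0\le(f_l^--A-w/2)_+$. For the other $l$, we have $f_l^--f_0\le f_l^--A+w/2$. Symmetric inequalities hold for $f_0-f_j^+$. So (5.2) gives, for $\tau\ge0$,
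$$\mathbb P(|f-f_0|>\tau)\le2k\,e^{-(w/2+\tau)/66}.$$
Hence $\|f-f_0\|_2\le\varepsilon/4$.

By (2.2), $\lceil4d/\varepsilon\rceil$ perceptrons approximate $A$ within $\varepsilon/4$. It remains to approximate $F=f_0-A$ within $\varepsilon/2$. Since $A_l^\sigma-A$ is constant, $F$ depends only on the variables in $S$. Moreover, $|F|\le w/2$ and $F/2$ is Lipschitz. We may assume $S\ne\emptyset$.

*Step 3: few variables interact.* Expand $F=\sum_\xi\hat F(\xi)e_\xi$ in the orthonormal basis of products of the functions $1$ and $\sqrt2\cos(\pi\nu x_i)$, $\nu\ge1$, $i\in S$. Let $|\xi|_0$ be the number of nonzero entries of $\xi$.

We pass to a Boolean cube by symmetrization, as in [3] and [12, Chapter 10]. For $x,x'\in[0,1]^S$ and $z\in\{-1,1\}^S$, let $F_{x,x'}(z)$ be the value of $F$ at the point whose $i$th coordinate is $x_i$ if $z_i=1$ and $x_i'$ otherwise. A nonconstant factor $e$ of $e_\xi$ becomes
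$$\tfrac12\big(e(x_i)+e(x_i')\big)+\tfrac12z_i\big(e(x_i)-e(x_i')\big).$$
By orthogonality, $\mathbb E_{x,x'}\hat F_{x,x'}(T)^2=\sum_{\operatorname{supp}\xi\supseteq T}2^{-|\xi|_0}\hat F(\xi)^2$. Consequently, for every positive integer $J$,
$$\sum_{|\xi|_0\ge2J}\hat F(\xi)^2\le2\,\mathbb E_{x,x'}\sum_{|T|\ge J}\hat F_{x,x'}(T)^2.\tag{5.4}$$

Fix $x$ and $x'$. Let $Q_l\subseteq S$ consist of $4s$ coordinates with the largest values of $\max\{g_{l,i}(x_i),g_{l,i}(x_i')\}$, or let $Q_l=S$ if $|S|<4s$. Replacing $S$ by $Q_l$ in (5.3) changes nothing if $Q_l=S$, or if $z$ selects the larger value in at least $s$ coordinates of $Q_l$. By Hoeffding's inequality, the replacement changes the value with probability at most $e^{-s/2}$.

Let $F'(z)$ be obtained by making this replacement for all active $l$. Then $\|F_{x,x'}-F'\|_2\le w(ke^{-s/2})^{1/2}$, and
$$F'=-w/2+\int_{-w/2}^{w/2}\mathbf 1[F'>\tau]\,d\tau.$$
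Each integrand is a disjunction of functions of at most $4s$ variables. Apply (5.1) with $\eta=(\varepsilon/(32w))^2$. Note that $\ln(1/\eta)=O(\lambda)$ and $ke^{-s/2}\le\eta$. By Minkowski's inequality, there is $J=O(\lambda^2)$, independent of $x$ and $x'$, such that the part of $F_{x,x'}$ of degree at least $J$ has norm at most $\varepsilon/16$. By (5.4), the terms of $F$ with $|\xi|_0\ge2J$ have total norm at most $\varepsilon/8$.

*Step 4: passage to perceptrons.* We have
$$\pi^2\sum_\xi\|\xi\|_{l_2}^2\hat F(\xi)^2\le\|\nabla F\|_2^2\le4|S|.$$
So the terms with some entry larger than $\Xi=\lceil8\sqrt{|S|}/\varepsilon\rceil$ have total norm at most $\varepsilon/8$.

At most $(|S|\Xi+1)^{2J}=\exp(O(\lambda^3))$ terms remain. Each is a combination of at most $4^J$ waves, with coefficients of total modulus at most $2^Jw$ and frequencies of $l_1$-norm at most $2\pi J\Xi$. By (2.2), $\exp(O(\lambda^3))$ perceptrons approximate their sum within $\varepsilon/4$. □

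Our last estimate shows that for $k=d$ and $\alpha<1/2$, Corollary 4.2 (ii) is sharp up to a logarithm in the exponent. The obvious interpolant $\max_l\min_jA_{lj}$ involves $k^2$ affine functions at once. We replace it by one whose comparison with any level requires fewer than $2k$ of them, using the staircase path familiar from searching a sorted matrix.

**Theorem 5.3.** *For every target set $C$ with $k$ conditions and every $n\ge2$, in $L_2(I)$,*
$$E_n(C)\le\frac{d\,\big(c_6\ln(dn)\big)^{2k}}{\sqrt n}.$$

*Proof.* Given a real $k\times k$ matrix $a$ and $\tau\in\mathbb R$, start a walk at $(1,1)$. From $(l,j)$, move right to $(l,j+1)$ if $a_{lj}>\tau$, and down to $(l+1,j)$ otherwise. Stop on leaving the matrix.

Two such walks cannot cross without meeting. So the event that the walk exits on the right is preserved when entries increase or $\tau$ decreases. Let $v(a)$ be the supremum of the $\tau$ for which this event occurs. Then $v$ is nondecreasing in each entry and commutes with adding a constant to all entries. Therefore $|v(a)-v(a')|\le\max_{l,j}|a_{lj}-a'_{lj}|$.

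The walk cannot pass a row of entries greater than $\tau$, or a column of entries at most $\tau$. Hence
$$\max_l\min_ja_{lj}\le v(a)\le\min_j\max_la_{lj}.$$
By Lemmas 2.1 and 2.2, $f(x)=v\big((A_{lj}(x))_{l,j}\big)$ is in the closure of $C$.

Subtracting $f^*(0)$, we may assume $|A_{lj}|\le2d$. Add to the entries independent variables uniform on $[-1/n,1/n]$, and let $\tilde f(x)$ be the expected value of $v$. Then $|\tilde f-f|\le1/n$. Let $h$ be the convolution of $\mathbf 1_{[0,7d]}$ with the density of this noise. On $(-\infty,6d]$, $h$ equals the distribution function of the noise.

Integrating over $\tau$ the probability of an exit on the right, we obtain
$$\tilde f(x)+3d=\sum_P\int_{\mathbb R}h(\tau+3d)\prod_{(l,j)\in P}h\big(\pm(A_{lj}(x)-\tau)\big)\,d\tau.\tag{5.5}$$
Here $P$ runs over the fewer than $4^k$ paths that exit on the right, and the sign is $+$ for a move to the right and $-$ for a move down. Every such path contains a move to the right. So only $\tau\in[-3d-1/n,\,2d+1/n]$ contributes, and there all arguments of $h$ are at most $6d$.

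Write $h(y)=\int\gamma(\omega)e^{i\omega y}d\omega$. Then $|\gamma|$ is even and $|\gamma(\omega)|=O(\min\{d,|\omega|^{-1},n\omega^{-2}\})$. So $\|\gamma\|_1=O(\ln(dn))$ and $|\omega\gamma(\omega)|=O(1)$.

Consider a path with $\nu<2k$ moves. Inserting the Fourier integrals and integrating over $\tau$ represents its term in (5.5) as an integral of waves over $\omega\in\mathbb R^\nu$. The amplitudes are
$$2\pi|\gamma(\omega_1+\dots+\omega_\nu)|\prod_{i=1}^\nu|\gamma(\omega_i)|,$$
and the frequencies have $l_1$-norm at most $d\sum_i|\omega_i|$.

Apply (2.2). In the $i$th resulting summand, bound $|\omega_i\gamma(\omega_i)|$ by a constant and integrate over $\omega_i$ first. This shows that the term has variation $O(d\nu\|\gamma\|_1^\nu)$ after its value at 0 is subtracted. Summing over the paths gives $\|\tilde f-\tilde f(0)\|_{H_d}\le d\,(O(\ln(dn)))^{2k}$. We conclude by (2.1), using one perceptron for the constant. □

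For $0<\alpha<1/2$, maximizing over $n$ and using $E_1(C)\le d$ gives $\rho_\alpha(d,k)\le d^{3/2}(c'(\alpha)k)^{2k}$. Table 5.1 collects this estimate with the consequences of Corollary 4.2 and Theorems 5.1 and 5.2.

**Table 5.1.** *Orders of the bounds for $1\le p\le2$ and large $k$. In the last row, the constants depend on $\alpha$.*

| Quantity | Range | Lower bound | Upper bound |
|---|---|---|---|
| $\ln N^{sep}(d,k,\varepsilon)$ | $d\ge k$, $e^{-\sqrt k}\le\varepsilon\le k^{-3}$ | $\ln k\,\ln(1/\varepsilon)$ | $\ln k\,\ln(1/\varepsilon)$ |
| $\ln N(d,k,\varepsilon)$ | $d=k$, $\varepsilon=k^{-3}$ | $\ln^2k$ | $\ln^3k$ |
| $\ln\rho_\alpha(d,k)$ | $d=k$, $0<\alpha<1/2$ | $k$ | $k\ln k$ |

We do not know the exact order in the second row. Still, the bounds settle the qualitative question for the target sets of [8, Proposition 4.2] when $1\le p\le2$. No number of perceptrons polynomial in $d$, $k$, and $1/\varepsilon$ suffices for all of them, whereas a quasi-polynomial number always does.
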